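# A Robust Characterization of Fairness Through Unawareness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ignatiev, Cooper, Siala, Hebrard and Marques-Silva characterized fairness through unawareness (FTU) as the only criterion for dataset bias that meets a list of axioms. Their axioms must hold exactly, and one of them, simplicity, requires bias to be decided by pairs of examples. This paper lifts both restrictions. Simplicity is replaced by one of its consequences: some fixed rule for pooling decisions, such as majority vote, preserves the absence of bias. Each requirement may also fail on an ε fraction of the data. We prove that the number of edits needed to remove bias from a dataset T is then that of FTU, up to O(ε|T|), unless the criterion is as close to one of two degenerate criteria. The constant depends only on the pooling rule. The linear dependence on ε is optimal, and we determine exactly which rules can be used. A second result classifies criteria for models on one fixed feature space, with no monotonicity axiom.

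## 1 Introduction

Before a dataset or a machine learning (ML) model can be certified as fair, a definition of fairness must be chosen. Many are available, based on statistics, on similarity or on causality [15]. An axiomatic characterization helps with this choice by showing which definitions are compatible with a given set of requirements.

Ignatiev et al. [12, Proposition 6] proved such a characterization. It states that FTU is the only discerning criterion for dataset bias that satisfies coding-independence, lack of arbitrariness, monotonicity and simplicity. They note that simplicity is restrictive. Indeed, it assumes that a criterion is a test on pairs, leaving only the type of pair to be determined. Their result also says nothing about criteria that tolerate a few errors, such as a test that ignores one mislabelled example in a million.

Later work on formal fairness has studied whether a feature occurs in an explanation [11] and the effect of constraints between features [7]. We know of no earlier strengthening of the characterization itself. Three other lines of work are close to ours. Dwork and Ilvento [8] showed that several specific fairness notions are lost when classifiers are combined. Baker and Pixley [2] showed that relations closed under a majority operation are determined by pairs of coordinates, which is the idea behind our case ε = 0. Work on approximate polymorphisms [1,6,9] fixes a relation and describes the rules that almost preserve it. Here the rule is fixed, and the unknown is a family of datasets of unbounded size.

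This paper makes three contributions.

1. It replaces simplicity by preservation under a single pooling rule, and allows an error ε in every axiom. A sufficiently discerning criterion is then within O(ε) of FTU on all datasets, consistent or not, for any number of classes (Proposition 4). The characterization of [12] follows from the case ε = 0.
2. It shows that neither the class of rules nor the order of the error can be improved (Proposition 5).
3. It shows that, on a fixed feature space, a family of models that is almost preserved by recoding and by one such rule is within O(ε) of one of four explicit families (Proposition 6).

The constants do not depend on the number of features, the domain sizes or the amount of data.

Section 2 fixes notation, and Section 3 states the relaxed axioms. Section 4 proves the characterization for datasets and its optimality. Section 5 treats models, and Section 6 discusses open questions.

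## 2 Preliminaries

**Datasets.** The set of classes is $\mathcal C=\{0,\dots,q-1\}$, with $q\ge2$. As in [12], a feature space is a product $\mathbb F=\mathbb N\times\mathbb P$ of the assignments to the unprotected features and to the protected features. Domains are finite, and there is at least one feature of each kind, possibly constant.

To compare several decisions about the same person, we attach infinitely many *individuals* to each point of $\mathbb F$. Individual $i$ has features $(\mathbf x_i,\mathbf y_i)$. A *dataset* $T$ assigns a class $T(i)$ to each individual in a finite set $\operatorname{dom}T$, whose size is written $|T|$. Elsewhere we put $T(i)=\bot$. The distance $d(T,T')$ is the number of individuals with $T(i)\ne T'(i)$, so it counts insertions, deletions and relabellings.

A dataset is *class-uniform* if at most one class occurs in it, and *protected-uniform* if at most one protected vector occurs in it. We write $c^J$ for the dataset with domain $J$ and constant class $c$.

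A *recoding* is a sequence of the following steps: permuting the classes, renaming injectively the values that occur in a feature, merging two features of the same kind, and undoing such a merge.

**Criteria and repairs.** A *criterion* $f$ declares each dataset, over each feature space, biased or unbiased. Its verdict depends only on the multiset of examples $\langle(\mathbf x_i,\mathbf y_i),T(i)\rangle$. The criteria of [12] are the special case in which multiplicities are ignored. The *repair cost* of $T$ is
$$r_f(T)=\min\{d(T,T') : T'\text{ is unbiased for }f\}.$$
It vanishes exactly on unbiased datasets. Costs of this kind are used to measure inconsistency [4] and unfairness [16] in databases.

Three criteria play a special role.

- $\mathrm{NONE}$ declares no dataset biased.
- $\mathrm{FTU}$ declares $T$ biased if some $i,j\in\operatorname{dom}T$ satisfy $\mathbf x_i=\mathbf x_j$, $\mathbf y_i\ne\mathbf y_j$ and $T(i)\ne T(j)$.
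- $\mathrm{MIX}$ is the same test without the condition $\mathbf x_i=\mathbf x_j$. Its unbiased datasets are those that are class-uniform or protected-uniform.

**Pooling rules.** A *rule* is a non-constant function $g:\mathcal C^n\to\mathcal C$. We handle missing votes as in Kleene's three-valued logic. For $a\in(\mathcal C\cup\{\bot\})^n$, put $g(a)=c$ if every completion of $a$ has value $c$, and put $g(a)=\bot$ if the completions disagree. Applying $g$ to each individual gives the pooled dataset $g(T_1,\dots,T_n)$. Its domain lies in the union of the input domains.

A rule is itself a classifier, so its predictions have explanations in the sense of [12]. For $a\in\mathcal C^n$, a set $E$ of coordinates is *sufficient* if $g(b)=g(a)$ whenever $b$ agrees with $a$ on $E$. An *explanation* is a minimal sufficient set.

**Definition 1 (Admissible rule).** A rule is *admissible* if it is surjective and at least one of its predictions has two different explanations.

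The second condition says that the extension of $g$ to missing votes is not stable in the sense of Berry [3]. Conjunction, disjunction, minimum and maximum are admissible. So is plurality vote among $n\ge3$ voters, with any tie-breaking: in a unanimous vote any one voter can be ignored, so a unique explanation would have to be empty.

**Running example.** The following criterion is a natural test for noisy data.

*Example 1.* For $0<\tau<1/2$, let $f_\tau$ declare $T$ biased when $r_{\mathrm{FTU}}(T)>\tau|T|$. A dataset that is unbiased for $f_\tau$ can contain biased pairs, so $f_\tau$ is not a test on pairs.

## 3 Relaxing the Axioms

### 3.1 Approximate Axioms

Where an exact axiom requires a dataset to be unbiased, we only require it to have a cheap repair.

**Definition 2 (Axioms with error ε).** Let $g$ be a rule and $\varepsilon\ge0$. A criterion $f$ satisfies the *$(g,\varepsilon)$-axioms* if the following hold.

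- **(C) Coding-independence.** If $T$ is a recoding of an unbiased dataset, then $r_f(T)\le\varepsilon|T|$.
- **(L) Lack of arbitrariness.** If $T$ is protected-uniform, then $r_f(T)\le\varepsilon|T|$.
- **(M) Monotonicity.** If discarding some unprotected features of $T$ gives an unbiased dataset, then $r_f(T)\le\varepsilon|T|$.
- **(P) Pooling.** If $T$ is class-uniform, then $r_f(T)\le\varepsilon|T|$. If $T_1,\dots,T_n$ are unbiased, then $r_f(g(T_1,\dots,T_n))\le\varepsilon\sum_t|T_t|$.

By (P), the empty dataset is unbiased. Hence $r_f(T)\le|T|$, and an unbiased dataset nearest to $T$ has size at most $2|T|$.

**Definition 3 (Discerning criterion).** A criterion $f$ is *$\gamma$-discerning* if some dataset $T$ has $r_f(T)>\gamma|T|$, and some dataset $T'$ that is unbiased for $f$ has $r_{\mathrm{MIX}}(T')>\gamma|T'|$.

For $\varepsilon=\gamma=0$, conditions (C), (L), (M) and Definition 3 are those of [12].

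### 3.2 Relation to Simplicity

Call $f$ *simple* if a dataset is biased exactly when it contains a biased pair of examples with different classes.

*Remark 1.* This is the form of simplicity used in the proof in [12]. The formula that accompanies the definition there says only that a biased dataset contains a biased pair. That alone is insufficient: the criterion "biased for FTU, with exactly two protected vectors present" satisfies it and all the other axioms of [12].

**Proposition 1.** A simple criterion that is invariant under permutations of the classes satisfies (P) with $\varepsilon=0$, for every rule $g$.

*Proof.* Class-uniform datasets are unbiased by simplicity. Suppose that $g(T_1,\dots,T_n)$ contains a biased pair $i,j$ with different classes. The vote vectors of $i$ and $j$ then have no common completion, so some $T_t$ assigns them two different classes. By invariance this pair is biased, and hence so is $T_t$. □

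In particular, FTU satisfies the $(g,0)$-axioms for every $g$.

## 4 Characterizing Criteria for Dataset Bias

In Sections 4.1 to 4.3, $g$ is admissible and $f$ satisfies the $(g,\varepsilon)$-axioms. We show that $f$ is close to a simple criterion, and then identify that criterion.

### 4.1 What One Rule Can Express

Say that $V_1,\dots,V_k$ *separate* a dataset $W$ if, whenever $W$ assigns two individuals different classes, some $V_t$ also assigns them different classes. In particular, both individuals must lie in $\operatorname{dom}V_t$.

**Lemma 1.** For each $k$ there is a number $s(g,k)$ with the following property. If $V_1,\dots,V_k$ separate $W$, and $J=\operatorname{dom}W$, then $W$ is the value of an expression with at most $s(g,k)$ nodes. Its operations are $g$ and permutations of $\mathcal C$, and its leaves are among the $V_t$ and the $c^J$.

*Proof.* We build a conjunction, then two-valued functions of $W$, and finally $W$.

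*Conjunction.* Let $g(a)$ have explanations $E\ne E'$. By minimality $E\cap E'$ is not sufficient, so some $b$ agrees with $a$ on $E\cap E'$ and has $g(b)\ne g(a)$.

If $a_j=b_j$, let $\alpha_j(S)$ be the constant leaf $a_j^J$. Otherwise let $\alpha_j$ be a permutation with $0\mapsto a_j$ and $1\mapsto b_j$. To define $S\wedge S'$, give $g$ the arguments $\alpha_j(S)$ for $j\in E$ and $\alpha_j(S')$ for $j\notin E$. Then apply a permutation with $g(a)\mapsto0$ and $g(b)\mapsto1$.

Consider an individual of $J$. If $S$ is 0 there, the arguments agree with $a$ on $E$. If $S'$ is 0, they agree with $a$ on $E'$. If both are 1, they equal $b$. Thus, on $J$,
$$0\wedge u=u\wedge0=0\quad\text{for all }u\in\mathcal C\cup\{\bot\},\qquad 1\wedge1=1 .$$
Conjugating by the transposition of 0 and 1 gives an operation $\vee$ with the dual properties.

*Two-valued functions.* Let $\lambda:\mathcal C\to\{0,1\}$. For classes $c\ne c'$, choose a permutation $\pi_{c,c'}$ with $c\mapsto1$ and $c'\mapsto0$. The individuals $i\in J$ with $\lambda(W(i))=1$ have at most $(q+1)^k$ patterns $p=(V_1(i),\dots,V_k(i))$. Ranging over these patterns, put
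$$B=0^J\vee\bigvee_p\Bigl(1^J\wedge\bigwedge_{t:\,p_t\ne\bot}\ \bigwedge_{c'\in\mathcal C\setminus\{p_t\}}\pi_{p_t,c'}(V_t)\Bigr).$$
If $\lambda(W(i))=1$, the conjunction for the pattern of $i$ is 1 at $i$. If $\lambda(W(i))=0$, separation gives every conjunction a factor that is 0 at $i$. So $B=\lambda\circ W$ on $J$.

The dataset $(B\wedge1^J)\vee0^J$ has the same values on $J$. We claim that it is $\bot$ outside $J$, where all constant leaves are $\bot$. Note that a defined value of an expression is unchanged when undefined inputs are replaced by classes. Complete the constants inside $\wedge$ and $\vee$ to their own classes. Completing the displayed $1^J$ to 0 shows that $B\wedge1^J$ is 0 or $\bot$. The arguments of the outer $\vee$ can therefore be completed both to $(0,0)$ and to $(0,1)$, so its value is $\bot$.

Using a permutation, we can now express $\lambda\circ W$ for every $\lambda:\mathcal C\to\mathcal C$ with at most two values.

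*More values.* For $q\ge3$ we use Jablonskii's classical argument (see [13]). The rule depends on every coordinate in $E\cup E'$, hence on at least two coordinates. Say it depends on the first, and fix $u\in\mathcal C^{n-1}$ such that $g(\cdot,u)$ is not constant. There are three vectors $(c,v)$, $(c,u)$, $(c',u)$ with distinct values:

- If $g(\cdot,u)$ misses a class, choose $(c,v)$ with that value, and then $c'$ with $g(c',u)\ne g(c,u)$.
- Otherwise, dependence on another coordinate gives $c,v$ with $g(c,v)\ne g(c,u)$, and $c'$ can be chosen to give a third value.

These vectors use at most two entries in each coordinate. For $2\le r<q$, surjectivity lets us extend them to $r+1$ vectors with distinct values and at most $r$ entries in each coordinate. Hence any $\lambda$ with $r+1$ values can be written as $\pi\circ g(\lambda_1,\dots,\lambda_n)$, where $\pi$ is a permutation and each $\lambda_j$ has at most $r$ values. Induction on $r$ reaches the identity map, and so expresses $W$. All sizes are bounded in terms of $g$ and $k$. □

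**Lemma 2.** There is a constant $L=L(g)\ge1$ with the following property. If at most four unbiased datasets separate $W$, and they and $W$ all have size at most $M$, then $r_f(W)\le L\varepsilon M$.

*Proof.* Replacing arguments by nearest unbiased datasets and applying (P) or (C) gives
$$r_f(g(S_1,\dots,S_n))\le\sum_j\bigl(r_f(S_j)+2\varepsilon|S_j|\bigr),\qquad r_f(\pi(S))\le r_f(S)+2\varepsilon|S|.$$
In the expression of Lemma 1, the value at each node has size at most $5M$, and each leaf has repair cost at most $\varepsilon M$. Summing over the nodes shows that $L=15\,s(g,4)$ suffices. □

### 4.2 Reduction to Pairs

Put $\theta=L\varepsilon$, and assume in this subsection that $\theta\le2^{-11}$. Repair costs are integers, so (C), (L), (M) and the first part of (P) hold exactly on datasets of size at most two.

Two individuals are *in conflict* if the two-element dataset that gives them different classes is biased. By (C), the choice of the two classes does not matter. A *violation* in $T$ is a conflicting pair to which $T$ gives different classes. Let $f_2$ be the criterion that declares $T$ biased when it has a violation.

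We first show that $f$ cannot tolerate many violations.

**Proposition 2.** If $T$ is unbiased for $f$, then $r_{f_2}(T)\le4\theta|T|$.

*Proof.* Let $m(T)$ be the largest number of pairwise disjoint violations in $T$. Deleting the individuals of such a family removes all violations. So it is enough to prove $m(T)\le2\theta|T|$.

Take an unbiased counterexample $T$ of least size $M$, and put $k=\lfloor2\theta M\rfloor+1\le m(T)$. Let $W$ be the restriction of $T$ to $k$ disjoint violations. Since $T$ separates $W$, Lemma 2 gives an unbiased $V$ with $d(V,W)\le\theta M<k/2$. Therefore $|V|<5k/2$, and
$$m(V)>k/2>|V|/5\ge2\theta|V|.$$
So $V$ is also a counterexample. By minimality, $M\le|V|<5\theta M+5/2$, which forces $M<5$. Then $k=1$ and $V=W$. Thus a single violation is unbiased, a contradiction. □

The other direction is harder. A dataset without violations can be assembled from smaller ones, but every level of the assembly adds errors. To stop them from accumulating, we find two substantially different subsets whose repairs change exactly the same members. That error is then paid for only once.

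**Proposition 3.** If $T$ has no violation, then $r_f(T)\le32\theta|T|$.

*Proof.* Put $\eta=32\theta\le1/64$, $I=\operatorname{dom}T$ and $M=|I|$. We use induction on $M$. If $M\le2$, then $T$ is class-uniform or is a pair not in conflict, so it is unbiased.

Let $M\ge3$. For every $J\subsetneq I$, induction lets us fix an unbiased dataset $V_J$ with $d(V_J,T|_J)\le\eta|J|$. Then $|V_J|\le2M$, and the error set
$$e(J)=\{i\in J:V_J(i)\ne T(i)\}$$
has size at most $\eta|J|$.

If $\eta M<1$, every proper restriction of $T$ is unbiased. Three restrictions, each omitting a different individual, separate $T$. Lemma 2 then gives $r_f(T)\le\theta M\le\eta M$.

Now let $\eta M\ge1$, so that $M\ge64$. Pick $i_0\in I$, and put
$$J_0=I\setminus\{i_0\},\qquad Q=e(J_0)\cup\{i_0\}.$$
Then $|Q|\le2\eta M\le M/32$, and $V_{J_0}$ agrees with $T$ on $I\setminus Q$.

We use the standard bound $\sum_{j\le\alpha M}\binom Mj\le2^{H(\alpha)M}$ for $\alpha\le1/2$, where $H$ is the binary entropy. Note that $H(1/64)<0.12$ and $H(1/4)<0.82$.

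There are at least $2^{M-1}$ sets $S\subseteq I$ with $|S|\le M/2$. For each of them, $Q\cup S$ is a proper subset of $I$. The set $e(Q\cup S)$ takes at most $2^{0.12M}$ values, so at least $2^{0.88M-1}>2^{0.82M}$ of the sets $S$ share one value. These sets cannot fit in a Hamming ball of radius $M/4$. Hence two of them, suitably ordered, satisfy
$$e(Q\cup S)=e(Q\cup S'),\qquad|S'\setminus S|>M/8.$$
Put $J_1=Q\cup S$, $J_2=Q\cup S'$ and $J_3=Q\cup(I\setminus(S\cup S'))$. Then
$$|J_1|+|J_3|\le2|Q|+M-|S'\setminus S|\le\tfrac{15}{16}M .$$
In particular, $J_3$ is a proper subset of $I$. The set $Z=e(J_1)\cup e(J_3)$ has size at most $\frac{15}{16}\eta M$, and it also contains $e(J_2)$.

Let $W$ be the restriction of $T$ to $I\setminus Z$, and take two individuals of $W$. If neither is in $Q$, then $V_{J_0}$ agrees with $T$ on both. If one is in $Q$, then both lie in some $J_t$ with $1\le t\le3$. As they avoid $Z$, the dataset $V_{J_t}$ agrees with $T$ on both. So $V_{J_0},\dots,V_{J_3}$ separate $W$, and Lemma 2 gives
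$$r_f(T)\le|Z|+r_f(W)\le\tfrac{15}{16}\eta M+2\theta M=\eta M. \qquad\square$$

### 4.3 The Characterization

**Proposition 4 (Main result).** For every admissible rule $g$ there is a constant $K=K(g)$ such that the following holds for all $\varepsilon\ge0$. If $f$ satisfies the $(g,\varepsilon)$-axioms, then there is a criterion $h\in\{\mathrm{NONE},\mathrm{FTU},\mathrm{MIX}\}$ with
$$|r_f(T)-r_h(T)|\le K\varepsilon|T|\quad\text{for every dataset }T.\tag{1}$$
If $f$ is also $K\varepsilon$-discerning, then $h=\mathrm{FTU}$.

*Proof.* Take $K=2^{11}L$. If $\theta>2^{-11}$, then $K\varepsilon>1$, and (1) holds because both costs lie in $[0,|T|]$.

Otherwise, repair $T$ optimally for one of $f$ and $f_2$. The result has size at most $2|T|$. Applying Proposition 2 or Proposition 3 to it gives
$$r_{f_2}(T)\le r_f(T)+8\theta|T|,\qquad r_f(T)\le r_{f_2}(T)+64\theta|T|.$$

It remains to identify $f_2$, by a case analysis like that of [12]. By (L), conflicting individuals have different protected vectors. Up to recoding there are two types of such pairs: those with equal unprotected vectors and those with different ones. By (C), conflict depends only on the type. A pair with unprotected vectors $(0,0)$ and $(0,1)$ passes from the second type to the first when the second unprotected feature is discarded. So, by (M), conflict for the second type implies conflict for the first. The three remaining possibilities are $\mathrm{NONE}$, $\mathrm{FTU}$ and $\mathrm{MIX}$. This proves (1).

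Finally, (1) with $h=\mathrm{NONE}$ contradicts the first requirement of Definition 3 for $\gamma=K\varepsilon$. With $h=\mathrm{MIX}$ it contradicts the second. □

For $\varepsilon=0$, FTU is thus the only discerning criterion satisfying (C), (L), (M) and (P). By Proposition 1, this contains Proposition 6 of [12]. In this exact case, simplicity is recovered as a conclusion. For $\varepsilon>0$ the result also covers criteria that are not simple, such as the running example.

### 4.4 Optimality

**Proposition 5.**

(a) If a rule $g$ is not admissible, then some discerning criterion other than FTU satisfies the $(g,0)$-axioms.

(b) For every rule $g$ and every $0<\varepsilon<1/2$, the criterion $f_\varepsilon$ of Example 1 satisfies the $(g,\varepsilon)$-axioms and is $\gamma$-discerning for all $\gamma<1/2$. For every $M$, some dataset $T$ of size $M$ has $r_{\mathrm{FTU}}(T)-r_{f_\varepsilon}(T)=\lfloor\varepsilon M\rfloor$.

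*Proof.* (a) Suppose first that $g$ is not surjective. As $g$ is not constant, $q\ge3$. Declare $T$ biased if it is biased for FTU and all $q$ classes occur in it. This criterion satisfies (C), (L) and (M), is discerning, and differs from FTU on pairs. Class-uniform datasets and pooled datasets miss a class, so (P) holds.

Suppose instead that every prediction of $g$ has a unique explanation. Call $i,j$ *counterparts* if $\mathbf x_i=\mathbf x_j$ and $\mathbf y_i\ne\mathbf y_j$. Declare $T$ biased if it contains counterparts and is not class-uniform. This criterion satisfies (C), (L) and (M), and is discerning. It differs from FTU on a dataset made of two counterparts of class 0 and one individual of class 1 with another unprotected vector.

To check (P), let $T=g(T_1,\dots,T_n)$ with all $T_t$ unbiased, and suppose that $T$ contains counterparts $i,j$. Any $T_t$ that labels both is class-uniform. So the vote vectors of $i$ and $j$ have a common completion $a$. For each of the two vectors, the defined coordinates are sufficient for $g(a)$, and hence contain its unique explanation $E$. Thus each $T_t$ with $t\in E$ is class-uniform with class $a_t$. Every individual's vote vector therefore has a completion that agrees with $a$ on $E$. So every defined value of $T$ equals $g(a)$, and $T$ is unbiased.

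(b) The cost $r_{\mathrm{FTU}}(T)$ is the vertex cover number of the graph of pairs that violate FTU. Recoding preserves this graph, and discarding unprotected features can only add edges. The graph has no edges if $T$ is class-uniform or protected-uniform. This gives (C), (L), (M) and the first part of (P).

If $T_1,\dots,T_n$ are unbiased for $f_\varepsilon$, repair each of them for FTU. This changes at most $\varepsilon\sum_t|T_t|$ pooled values. By Proposition 1 the new pooled dataset is unbiased for FTU, and hence for $f_\varepsilon$.

The two types of pairs in the proof of Proposition 4 show that $f_\varepsilon$ is $\gamma$-discerning. For the last claim, take a dataset of size $M$ whose graph consists of $\lfloor\varepsilon M\rfloor$ disjoint edges and isolated vertices. □

## 5 Characterizing Criteria for Model Fairness

Section 4 uses missing votes, and it uses the verdicts of $f$ on very small datasets. A statistical criterion may have no meaningful verdict on those. We now show that FTU is also singled out among complete models on one fixed feature space, without (L) or (M).

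A *model* is a function $\varphi:\mathbb N\times\mathbb P\to\mathcal C$. In this section, the distance between two models is the *fraction* of points on which they differ. Two families are *$\alpha$-close* if every member of each is within distance $\alpha$ of the other family. Let $\mathcal V_{\mathbb N}$ be the family of models that depend only on $\mathbf x$, which are the fair models under FTU. Let $\mathcal V_{\mathbb P}$ be the family of models that depend only on $\mathbf y$.

**Proposition 6.** For every admissible rule $g$ there is a constant $K'=K'(g)$ with the following property. Let $|\mathbb N|,|\mathbb P|\ge2$, not both equal to 2. Let $\mathcal R$ be a family of models, and suppose that each of the following is within $\varepsilon$ of $\mathcal R$:

- every constant model;
- every model obtained from a member of $\mathcal R$ by permuting $\mathbb N$, $\mathbb P$ and $\mathcal C$;
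- every model $g(\varphi_1,\dots,\varphi_n)$ with all $\varphi_t\in\mathcal R$.

Then $\mathcal R$ is $K'\varepsilon$-close to the constant models, to $\mathcal V_{\mathbb N}$, to $\mathcal V_{\mathbb P}$, or to the family of all models.

In particular, suppose that some member of $\mathcal R$ is farther than $K'\varepsilon$ from the constants, and that some member of $\mathcal V_{\mathbb P}$ is farther than $K'\varepsilon$ from $\mathcal R$. Then $\mathcal R$ is $K'\varepsilon$-close to the models that are fair under FTU.

*Proof.* Implied constants depend only on $g$. By enlarging $K'$, we may assume that $\varepsilon$ is sufficiently small in terms of $g$. Identify $\mathcal C$ with $\mathbb Z_q$.

Let $\Gamma$ be the product of the symmetric groups on $\mathbb N$ and $\mathbb P$. Replace $\mathcal R$ by the union of its images under $\Gamma$. The new family is $\varepsilon$-close to the old one and satisfies the hypotheses with $(n+1)\varepsilon$.

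Write $D(\psi)$ for the distance from $\psi$ to $\mathcal R$, and $D(\mathcal V)$ for its maximum over a family $\mathcal V$. For any $h:\mathcal C^k\to\mathcal C$, with $k$ bounded in terms of $g$, we have
$$D(h(\psi_1,\dots,\psi_k))\le\sum_tD(\psi_t)+O(\varepsilon).\tag{2}$$
To see this, replace each $\psi_t$ by a nearest member of $\mathcal R$, and apply Lemma 1 with one individual per point. Each node of the expression adds at most $(n+1)\varepsilon$.

*Step 1: self-correction.* This step combines random self-reduction [5] with error correction by majority [14]. Call $\mathcal V$ *self-reducible* if every $\psi\in\mathcal V$ is a sum of four random members $\psi_1,\dots,\psi_4$ of $\mathcal V$, possibly dependent, each with a $\Gamma$-invariant distribution.

Given $\psi_t$, choose $\varphi_t$ uniformly among its nearest members of $\mathcal R$. The distribution of $(\psi_t,\varphi_t)$ is invariant, and $\Gamma$ is transitive on points. So at each point, $\varphi_t$ differs from $\psi_t$ with probability at most $D(\mathcal V)$. Hence $\sum_t\varphi_t$ differs from $\psi$ there with probability at most $4D(\mathcal V)$.

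The majority of three independent such sums errs at each point with probability at most $48D(\mathcal V)^2$. Fix an outcome whose distance from $\psi$ is at most this bound. By (2) with $k=12$, we get $D(\mathcal V)\le48D(\mathcal V)^2+O(\varepsilon)$. So there is a constant $\kappa\ge n+1$, the same for all self-reducible families, such that
$$D(\mathcal V)\le1/96\quad\Longrightarrow\quad D(\mathcal V)\le\kappa\varepsilon.\tag{3}$$

The families $\mathcal V_{\mathbb N}$ and $\mathcal V_{\mathbb P}$ are self-reducible: write $\psi=\xi+(\psi-\xi)+0+0$, with $\xi$ uniform in the family.

Now view models as matrices over $\mathbb Z_q$. Let $\mathcal W_r$ consist of the products $AB$, where $A$ has size $|\mathbb N|\times r$ and $B$ has size $r\times|\mathbb P|$. Write $A=A_1+A_2$ and $B=B_1+B_2$, with $A_1,B_1$ independent and uniform. Each of the four products $A_iB_j$ has an invariant distribution, so $\mathcal W_r$ is also self-reducible.

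*Step 2: two alternatives.* We prove the following statements.

(A) Either every member of $\mathcal R$ is within $O(\varepsilon)$ of $\mathcal V_{\mathbb N}$, or $D(\mathcal V_{\mathbb P})\le\kappa\varepsilon$.

(B) Either every member of $\mathcal R$ is within $O(\varepsilon)$ of $\mathcal V_{\mathbb P}$, or $D(\mathcal V_{\mathbb N})\le\kappa\varepsilon$.

Let $\delta(\varphi)$ be the probability that $\varphi(\mathbf x,\mathbf y)\ne\varphi(\mathbf x,\mathbf y')$, for uniform $\mathbf x$ and uniform distinct $\mathbf y,\mathbf y'$. This is a variant of the discrimination score of [10]. Changing $\varphi$ on a fraction $\alpha$ of the points changes $\delta(\varphi)$ by at most $2\alpha$. Freezing the protected argument at a random value shows that $\varphi$ is within $\delta(\varphi)$ of $\mathcal V_{\mathbb N}$.

Choose $\varphi\in\mathcal R$ that maximizes $\delta=\delta(\varphi)$, and let $\sigma\in\Gamma$ be uniform. The sum $\varphi+\varphi\circ\sigma$ takes different values at two points whenever exactly one summand does. Its expected score is therefore at least $2\delta(1-\delta)$. By (2) and maximality,
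$$2\delta(1-\delta)\le\delta+O(\varepsilon).$$
If $\delta<1/4$, this gives $\delta=O(\varepsilon)$, which is the first option in (A). Assume from now on that $\delta\ge1/4$. Fix $m$ with $q(3/4)^m\le1/200$, and put $\psi_t=\varphi\circ\sigma_t$ for independent uniform $\sigma_1,\dots,\sigma_m\in\Gamma$.

Suppose that $|\mathbb P|\ge3$. For $Y\subseteq\mathbb P$ with $|Y|\ge2$, choose a permutation $\tau$ of $\mathbb P$ that moves exactly the elements of $Y$. Consider the indicator of the condition
$$\exists t\le m:\quad\psi_t(\mathbf x,\mathbf y)\ne\psi_t(\mathbf x,\tau\mathbf y).\tag{4}$$
It is a function of $2m$ members of $\mathcal R$. It is 0 when $\mathbf y\notin Y$, and at each other point it is 1 with probability at least $1-(3/4)^m$. By (2), the indicator $\mathbf 1_Y\in\mathcal V_{\mathbb P}$ satisfies $D(\mathbf 1_Y)\le(3/4)^m+O(\varepsilon)$. Taking complements gives the same bound for $|Y|\le1$.

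Every member of $\mathcal V_{\mathbb P}$ is a function of $q$ such indicators. Hence $D(\mathcal V_{\mathbb P})\le1/200+O(\varepsilon)\le1/96$, and (3) applies. This proves (A) when $|\mathbb P|\ge3$. By symmetry, (B) holds when $|\mathbb N|\ge3$.

Suppose next that $\mathbb P=\{\mathbf y_0,\mathbf y_1\}$. Then $|\mathbb N|\ge3$, so (B) is available.

- Under the first option of (B), $\varphi$ is within $O(\varepsilon)$ of some $\beta\in\mathcal V_{\mathbb P}$. Since $\delta\ge1/4$, the model $\beta$ is not constant. Every member of $\mathcal V_{\mathbb P}$ is then a function of $\beta$, so $D(\mathcal V_{\mathbb P})=O(\varepsilon)$.
- Under the second option, use (4) with $\psi_t(\mathbf x,\mathbf y_0)$ on the right. These models lie in $\mathcal V_{\mathbb N}$, so $D(\mathbf 1_{\{\mathbf y_1\}})\le(3/4)^m+O(\varepsilon)$. By (2), the same bound holds for $D(\mathcal V_{\mathbb P})$.

In both cases (3) gives (A). The remaining case of (B) is symmetric.

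*Step 3: the four families.* Suppose that the first options of (A) and (B) both hold. Then each member of $\mathcal R$ is within $O(\varepsilon)$ of some $\alpha(\mathbf x)$ and of some $\beta(\mathbf y)$. By averaging, $\alpha$ is within $O(\varepsilon)$ of the constant $\beta(\mathbf y_0)$ for some $\mathbf y_0$. So $\mathcal R$ is $O(\varepsilon)$-close to the constants.

If the first option of (A) and the second of (B) hold, then $\mathcal R$ is $O(\varepsilon)$-close to $\mathcal V_{\mathbb N}$. The symmetric case gives $\mathcal V_{\mathbb P}$.

Finally, suppose that both second options hold. Each member of $\mathcal W_{r+1}$ has the form $\psi+\alpha(\mathbf x)\beta(\mathbf y)$ with $\psi\in\mathcal W_r$. So (2) gives
$$D(\mathcal W_{r+1})\le D(\mathcal W_r)+O(\varepsilon),$$
with a constant independent of $r$. The family $\mathcal W_0=\{0\}$ has $D(\mathcal W_0)\le\kappa\varepsilon$. If $D(\mathcal W_r)\le\kappa\varepsilon$, then $D(\mathcal W_{r+1})\le1/96$, and (3) restores the bound $\kappa\varepsilon$. By induction the bound holds for $\mathcal W_{|\mathbb N|}$, which is the family of all models.

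The two assumptions in the last assertion exclude every family except $\mathcal V_{\mathbb N}$. □

The exclusion of the $2\times2$ space is necessary. There, the functions of $\mathbf x\oplus\mathbf y$ form a fifth family with $\varepsilon=0$.

*Example 2.* Take two classes, $\mathbb P=\{0,1\}$, and $|\mathbb N|\ge4$ even. Let $\mathcal R$ consist of the models that satisfy demographic parity under the uniform distribution. This family contains the constants and is invariant under recoding. For a balanced function $\alpha$, it contains $\alpha(\mathbf x)\oplus\mathbf y$, which is at distance $1/2$ from both $\mathcal V_{\mathbb N}$ and $\mathcal V_{\mathbb P}$. The model $\mathbf y$ is at distance $1/2$ from $\mathcal R$. So every admissible rule turns some models satisfying parity into a model at distance at least $1/(2K')$ from parity. Proposition 6 shows that such failures of composition, studied for specific notions in [8], occur for every recoding-invariant notion that accepts the constants and is far from the four families.

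## 6 Conclusions and Research Directions

The axiomatic case for FTU does not require exact axioms, or the assumption that bias is decided by pairs. Approximate preservation under one admissible rule is enough. The resulting error is of optimal order, and no other rule gives uniqueness.

These results take the division into protected and unprotected features as given, so they do not address proxies for protected features. The constants have not been optimized, and their best values for majority vote are open. It would also be useful to extend Proposition 6 to constrained feature spaces [7], where the recodings need not act transitively.
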